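\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\MV}{\mathcal{M}_V}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title[Optimal ship forms down to zero viscous drag]{Optimal ship forms for Michell's wave resistance down to zero viscous drag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider hulls of prescribed volume which minimize Michell's wave resistance plus $\epsilon$ times a quadratic viscous term. Dambrine, Pierre and Rousseaux showed that this problem is well-posed for $\epsilon>0$. We prove that uniqueness, symmetry and continuous dependence persist at $\epsilon=0$ in the class of measures. The optimum then consists of a $C^1$ density on the waterline and of point masses on the bow and the stern, and both ends of the keel are always charged. As $\epsilon\to0$, at every speed, two bulbs of size $\epsilon^{1/5}$ separate from the rest of the optimal hull. We identify their shape and the leading term in the excess resistance. For $\epsilon>0$, we also obtain $C^1$ regularity up to the boundary without truncating Michell's integral, and Lipschitz dependence on the speed.
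\end{abstract}
\maketitle

\section{Introduction}

Michell's formula~\cite{Michell} expresses the wave resistance of a thin ship as a nonnegative quadratic form in its half-breadth. This form is very degenerate. Its kernel solves a heat equation, and as a result there is an infinite dimensional space of sign-changing forms which make no waves. Krein observed that a nonnegative hull of finite length nevertheless has a positive resistance; see~\cite[Chapter 6]{Kostyukov} and~\cite[Section 3.4]{DPR} for both facts. The minimization of the wave resistance at fixed volume has long been regarded as ill-posed.

Dambrine, Pierre and Rousseaux~\cite{DPR} added the viscous term $\epsilon\int|\nabla f|^2$, the half-breadth $f$ being defined on a fixed rectangle. For $\epsilon>0$ they proved that there is a unique optimal hull, and that it is symmetric. After truncating Michell's integral, they also proved that this hull is continuous with respect to the speed and belongs to $W^{2,p}$ for all finite $p$. For $\epsilon\to0$ they established the convergence of the minimal value, and they observed numerically a boundary layer, with a width fitted by $\epsilon^{0.15}$. Dambrine and Pierre later studied a variant in which the support of $f$ is also optimized, still with $\epsilon>0$. They obtained local H\"older regularity of any order less than $2/5$, local Lipschitz regularity below the waterline~\cite{DP1}, and continuity with respect to the speed~\cite{DP2}.

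In this paper we extend the theorem of~\cite{DPR} to the closed range $\epsilon\ge0$, for the full Michell integral. In spite of the degeneracy, the problem with $\epsilon=0$ has exactly one solution among nonnegative measures. We describe its structure, and we show that it is the limit of the optimal hulls. We then determine the boundary layer. At every speed and for every rectangle, the minimal resistance is $m_0+K\epsilon^{1/5}+o(\epsilon^{1/5})$, where $K>0$ is given by an obstacle problem in a quadrant. The solution of that problem is the shape of two detached bulbs of size $\epsilon^{1/5}$. It also turns out that, for the parameters used in~\cite{DPR}, the width which was fitted by $\epsilon^{0.15}$ has a positive limit. For $\epsilon>0$, we remove the truncation from the regularity theorem and we improve continuity to Lipschitz continuity.

Generalized hulls were already considered by Krein and Sizov (see~\cite{Kostyukov,Sizov}). We know their work only at second hand, and we claim no novelty for the mere existence of a minimizing measure. Our optimality conditions are modelled on those of potential theory. The use of an analytic adjoint state to locate an optimal control is familiar for the heat equation (compare~\cite{LVW,TW}). One of our arguments consists in pushing the hull downwards; a tendency of optimal hulls to sink was seen numerically in~\cite{DP2}.

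Section~\ref{sec2} sets up the problem. Section~\ref{sec3} contains the results on well-posedness, continuity and regularity. The boundary layer is analyzed in Section~\ref{sec4}, and the role of the Froude number in Section~\ref{sec5}.

\section{Formulation of the problem for functions and measures}\label{sec2}

The ship has length $L=2a$, draft $T$, half-volume $V>0$ and speed $U$. We set $v=g/U^2$, where $g$ is the gravity, and $\rho$ is the density of water. The $z$-axis points downwards, and
$$\Omega=(-a,a)\times(0,T),\qquad \Pi=\Rr\times(0,\infty),\qquad P_\pm=(\pm a,T).$$
As in~\cite{DPR}, $H$ is the space of $f\in H^1(\Omega)$ which vanish on $x=\pm a$ and on $z=T$. Its norm is $\|\nabla f\|$, where $\|\cdot\|$ is the norm of $L^2(\Omega)$. We write $H^+=\{f\in H:f\ge0\}$ and $C_V=\{f\in H^+:\int_\Omega f=V\}$. Functions are identified with measures, so that $C_V$ is contained in the set $\MV$ of nonnegative measures of mass $V$ on $\Ob$. The set $\MV$ is compact and metrizable for the weak-$*$ topology.

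For a finite signed measure $\sigma$ on $\Ob$, let
$$\hat\sigma(\lambda)=\int e^{-\lambda^2vz-i\lambda vx}\,d\sigma(x,z).$$
This is an entire function, bounded on $\Rr$, and $\hat\sigma(0)=\sigma(\Ob)$. The wave resistance is
\begin{equation}\label{R}
R(\sigma)=\int_1^\infty|\hat\sigma(\lambda)|^2w(\lambda)\,d\lambda\in[0,\infty],\qquad w(\lambda)=\frac{4\rho gv^3}{\pi}\frac{\lambda^4}{\sqrt{\lambda^2-1}}.
\end{equation}
On $H$, this is Michell's formula after an integration by parts in $x$. For measures of finite resistance we put $B(\sigma,\nu)=\Re\int_1^\infty\hat\sigma\,\overline{\hat\nu}\,w\,d\lambda$. We write $R_v$ and $B_v$ when $v$ varies. The problems under study are:
\begin{itemize}
\item[$\mathcal P^\epsilon$:] for $\epsilon>0$, minimize $N^\epsilon(f)=R(f)+\epsilon\|\nabla f\|^2$ over $C_V$;
\item[$\mathcal P^0$:] minimize $R$ over $\MV$.
\end{itemize}
Their values are denoted by $m_\epsilon=m_\epsilon(v)$, $\epsilon\ge0$. By~\cite[Theorem 3.1 and Remark 3.2]{DPR}, for $\epsilon>0$ problem $\mathcal P^\epsilon$ has a unique solution $f^{\epsilon,v}$, which is even in $x$.

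Our main tool is the potential
\begin{equation}\label{W}
W_\sigma(x,z)=\Re\int_1^\infty\hat\sigma(\lambda)\,e^{-\lambda^2vz+i\lambda vx}\,w(\lambda)\,d\lambda,\qquad (x,z)\in\Pi .
\end{equation}
The integral converges locally uniformly for complex $x,z$ with $\Re z>0$. Hence $W_\sigma$ is real analytic in $\Pi$, and
\begin{equation}\label{heat}
v\,\partial_zW_\sigma=\partial_x^2W_\sigma\ \text{ in }\Pi,\qquad W_\sigma(x,z)\to0\ \text{ as }z\to\infty.
\end{equation}
By dominated convergence, $\sigma\mapsto W_\sigma$ is continuous from $\MV$ into $C^1_{loc}(\Pi)$. Fubini's theorem gives, for $t>0$,
\begin{equation}\label{fub}
\int W_\sigma(x,z+t)\,d\nu(x,z)=\Re\int_1^\infty e^{-\lambda^2vt}\,\hat\sigma\,\overline{\hat\nu}\,w\,d\lambda .
\end{equation}
If the support of $\nu$ lies in $\Ob\cap\Pi$, then $R(\nu)<\infty$ and~\eqref{fub} also holds for $t=0$.

We shall need two estimates. The first one controls the tail of Michell's integral on $H$.

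\begin{lem}\label{lemH}
Let $I\subset(0,\infty)$ be a compact interval. There is a constant $C$ such that, for $v,v'\in I$ and $f,\psi\in H$,
$$\int_1^\infty\lambda^5|\hat f|^2d\lambda+R_v(f)\le C\|\nabla f\|^2,\qquad |B_v(f,\psi)-B_{v'}(f,\psi)|\le C|v-v'|\,\|\nabla f\|\,\|\nabla\psi\|.$$
\end{lem}
\begin{proof}
Let $\tilde f(\xi,z)=\int_{-a}^af(x,z)e^{-i\xi x}dx$ and $f^*(\xi)=\sup_z|\tilde f(\xi,z)|$. We have $\tilde f(\xi,T)=0$ and $i\xi\tilde f=\widetilde{\partial_xf}$. By Plancherel's theorem,
$$\int_\Rr|\xi|f^*(\xi)^2d\xi\le2\int_\Rr\int_0^T|\xi\tilde f|\,|\partial_z\tilde f|\,dz\,d\xi\le2\pi\|\nabla f\|^2 .$$
Now $\hat f(\lambda)=F_f(\lambda v,v)$, where $F_f(\xi,v)=\int_0^T\tilde f(\xi,z)e^{-\xi^2z/v}dz$ satisfies
$$|F_f|\le v\,\xi^{-2}f^*(\xi),\qquad|\partial_vF_f|\le\xi^{-2}f^*(\xi).$$
Together with $|\hat f|\le\|f\|_{L^1}$, this proves the first bound.

For the second one, we split $B_v(f,\psi)$ at $\lambda=2$. The $v$-derivative of the integral over $(1,2)$ is bounded by $C\|f\|_{L^1}\|\psi\|_{L^1}$. The other part equals
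$$\frac{4\rho g}{\pi v}\Re\int_{2v}^\infty F_f(\xi,v)\overline{F_\psi(\xi,v)}\,\frac{\xi^4}{\sqrt{\xi^2-v^2}}\,d\xi .$$
The integrand and its $v$-derivative are bounded by $C\xi^{-1}f^*\psi^*$, and the value of the integrand at $\xi=2v$ is bounded by $C\|f\|_{L^1}\|\psi\|_{L^1}$. The claim follows.
\end{proof}

The second estimate concerns the approximation of measures by smooth hulls. Fix $\phi\in C_c^\infty(\Omega)$ with $\phi\ge0$ and $\int\phi=1$. For $0<s\le1/4$, let $\theta=1-s$, $\Psi_s(x,z)=(\theta x,\theta^2z)$ and
$$J_s\sigma(p)=s^{-2}\int\phi\Big(\frac{p-\Psi_s(p')}{s}\Big)\,d\sigma(p').$$
Since $\Psi_s(\Ob)+s\Omega\subset\Omega$, the function $J_s\sigma$ belongs to $C_c^\infty(\Omega)$. The operator $J_s$ preserves mass and positivity.

\begin{lem}\label{lemJ}
Let $\sigma$ be a finite nonnegative measure on $\Ob$. Then
\begin{equation}\label{Jgrad}
\limsup_{s\to0}s^4\|\nabla J_s\sigma\|^2\le\|\nabla\phi\|^2\sum_{p\in\Ob}\sigma(\{p\})^2 .
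\end{equation}
If $R(\sigma)<\infty$, then $R(J_s\sigma)\le R(\sigma)+C_0s$, with $C_0$ independent of $s$. In particular, $m_0=\inf_{C_V}R$.
\end{lem}
\begin{proof}
Expand $\|\nabla J_s\sigma\|^2$ as an integral with respect to $d\sigma(p')d\sigma(p'')$. The integrand is at most $s^{-4}\|\nabla\phi\|^2$, and it vanishes unless $|p'-p''|\le Cs$. As $s\to0$, the $\sigma\otimes\sigma$-measure of this set tends to that of the diagonal, which gives~\eqref{Jgrad}.

Next, $\widehat{J_s\sigma}(\lambda)$ is the product of $\hat\sigma(\theta\lambda)$ and of the transform of $s^{-2}\phi(\cdot/s)$. Hence $|\widehat{J_s\sigma}(\lambda)|\le|\hat\sigma(\theta\lambda)|$. As $|\hat\sigma|^2$ is Lipschitz on $[0,2]$,
$$\int_1^2|\hat\sigma(\theta\lambda)|^2w(\lambda)\,d\lambda\le\int_1^2|\hat\sigma|^2w\,d\lambda+Cs.$$
Since $w(\lambda/\theta)\le\theta^{-4}w(\lambda)$ and $2\theta\ge3/2$, we also have
$$\int_2^\infty|\hat\sigma(\theta\lambda)|^2w(\lambda)\,d\lambda\le\theta^{-5}\int_{2\theta}^\infty|\hat\sigma|^2w\,d\lambda\le\int_2^\infty|\hat\sigma|^2w\,d\lambda+Cs.$$
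We conclude by adding these inequalities.
\end{proof}

\section{Resolution of the problem for $\epsilon\ge0$}\label{sec3}

\subsection{Well-posedness without viscous resistance}

\begin{theo}\label{thm0}
For every $v>0$, problem $\mathcal P^0$ has a unique solution $\sigma^v$, and $m_0>0$. The solution is even in $x$, and it has the form
\begin{equation}\label{form}
\sigma^v=h(x)\,dx\otimes\delta_{z=0}+\sum_{j\ge1}M_j\big(\delta_{(-a,z_j)}+\delta_{(a,z_j)}\big).
\end{equation}
Here $h\in C^1([-a,a])$, $h\ge0$ and $h(\pm a)=0$. The sum has at least one term, the masses $M_j$ are positive, and the sequence $T=z_1>z_2>\cdots>0$ either is finite or tends to $0$. Moreover, $W=W_{\sigma^v}$ and $c=m_0/V$ satisfy
\begin{gather}
W\ge c\ \text{ on }\Ob\cap\Pi,\qquad W>c\ \text{ on }(-a,a)\times(0,T],\qquad W(\pm a,z_j)=c,\label{frost}\\
\alpha:=-\partial_xW(P_+)>0,\qquad\beta:=-\partial_zW(P_+)>0.\label{slopes}
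\end{gather}
\end{theo}

\begin{proof}
\emph{Step 1: existence and optimality conditions.} By Fatou's lemma, $R$ is lower semicontinuous on $\MV$, so a minimizer exists. Let $\sigma$ be any minimizer and $W=W_\sigma$. Since $\hat\sigma$ is entire and $\hat\sigma(0)=V$, we have $m_0>0$.

Let $\nu\ge0$ be a nonzero measure on $\Ob$ with $R(\nu)<\infty$. Differentiating $R$ along the segment from $\sigma$ to $V\nu/\nu(\Ob)$, we get
\begin{equation}\label{EL0}
B(\sigma,\nu)\ge c\,\nu(\Ob).
\end{equation}
Taking Dirac masses, we find $W\ge c$ on $\Ob\cap\Pi$. For $t>0$, let $\sigma_t$ be the restriction of $\sigma$ to $\{z\ge t\}$. Inequality~\eqref{EL0} applies to $\sigma_t$ and to $\sigma-\sigma_t$, and it is an equality for their sum. It is therefore an equality for $\sigma_t$, that is, $\int(W-c)\,d\sigma_t=0$. Thus $W=c$ on $\Pi\cap\operatorname{supp}\sigma$.

\emph{Step 2: location of the support.} Suppose that $W(x_0,z_0)=c$ with $|x_0|<a$ and $0<z_0\le T$. By the strong minimum principle for the heat equation~\cite[Section 2.3.3]{Evans}, $W=c$ on $(-a,a)\times(z_0/2,z_0)$. By analyticity $W=c>0$ on $\Pi$, which contradicts~\eqref{heat}. So every minimizer is carried by
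$$\Gamma=\big([-a,a]\times\{0\}\big)\cup\big(\{-a,a\}\times(0,T]\big).$$
The functions $z\mapsto W(\pm a,z)-c$ are analytic on $(0,\infty)$ and tend to $-c$ at infinity. They have finitely many zeros in $[t,T]$, so each $\sigma_t$ is a finite sum of point masses.

\emph{Step 3: uniqueness.} Let $\nu$ be a finite signed measure carried by $\Gamma$. Denote by $\nu_0$ its part on $[-a,a]\times\{0\}$ and by $\nu_\pm$ its parts on $\{\pm a\}\times(0,T]$, all seen as measures in one variable. Define
\begin{equation}\label{q}
q_\pm(x)=\int\sqrt{\frac{v}{4\pi z}}\,e^{-vx^2/(4z)}\,d\nu_\pm(z),\qquad q=\nu_0+q_+(\cdot-a)+q_-(\cdot+a).
\end{equation}
The functions $q_\pm$ are even, integrable, and smooth away from $0$. Their Fourier transforms are $\int e^{-\xi^2z/v}d\nu_\pm(z)$, so the Fourier transform of the measure $q$ is $\hat\nu(\xi/v)$.

Now let $\nu$ be the difference of two minimizers. The parallelogram identity gives $R(\nu)=0$. By analyticity $\hat\nu\equiv0$, and so $q=0$. Restricting this identity to $x>a$ and to $x<-a$, we obtain
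$$q_+(y)=-q_-(y+2a),\qquad q_-(y)=-q_+(y+2a)\qquad(y>0).$$
Thus $q_\pm$ are $4a$-periodic on $(0,\infty)$. Being integrable and even, they vanish almost everywhere. The injectivity of the Laplace transform gives $\nu_\pm=0$, and then $\nu_0=0$. The minimizer is therefore unique. It is even because $R$ is invariant under $x\mapsto-x$.

\emph{Step 4: the ends of the keel.} Let $M=\sigma(\{P_+\})\ge0$. By Step~2, the nonnegative measure $\sigma-M(\delta_{P_-}+\delta_{P_+})$ is supported in $\{z\le T-t_0\}$ for some $t_0>0$. For $0<t\le t_0$ we have $W(x,z+t)\ge c$ on its support. By~\eqref{fub},
$$0<\int_1^\infty(1-e^{-\lambda^2vt})|\hat\sigma|^2w\,d\lambda=cV-\int W(x,z+t)\,d\sigma\le2M\big(c-W(a,T+t)\big).$$
Hence $M>0$, and consequently $W(P_+)=c$. We divide by $t$ and apply Fatou's lemma:
\begin{equation}\label{gain}
0<v\int_1^\infty\lambda^2|\hat\sigma|^2w\,d\lambda\le2M\beta .
\end{equation}
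In particular $\beta>0$. The function $W(\cdot,T)$ attains its minimum over $[-a,a]$ at $a$, so $\alpha\ge0$. Its second derivative at $a$ is $-v\beta<0$ by~\eqref{heat}, and this excludes $\alpha=0$.

\emph{Step 5: the waterline.} Consider~\eqref{q} with $\nu=\sigma$, so that $q_+=q_-$. As $w$ grows like $\lambda^3$, estimate~\eqref{gain} shows that $q\in H^{5/2}(\Rr)\subset C^1(\Rr)$. Therefore $\nu_0$ has an integrable density $h$. For $|x|<a$, we subtract the expressions of $q(x)$ and $q(2a-x)$, and we use that $q_+$ is even:
$$h(x)=q(x)-q(2a-x)+q_+(3a-x)-q_+(x+a)\quad\text{a.e.}$$
The right-hand side is $C^1$ on $(-a,a]$ and vanishes at $a$. Since $h$ is even, the proof is complete.
\end{proof}

\begin{rem}
By Lemma~\ref{lemJ} and~\eqref{form}, the infimum of $R$ over $C_V$ is not attained, even among nonnegative integrable functions of integral $V$. Steps 1 to 3 apply without change if the integral~\eqref{R} is restricted to $(1,\Lambda)$ with $\Lambda>1$. The truncated resistance thus also has a unique, even minimizer in $\MV$.
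\end{rem}

\subsection{Continuity with respect to $\epsilon$ and $v$}

From now on we set $f^{0,v}=\sigma^v$.

\begin{theo}\label{thmcont}
The maps $(\epsilon,v)\mapsto f^{\epsilon,v}\in\MV$ and $(\epsilon,v)\mapsto m_\epsilon(v)$ are continuous on $[0,\infty)\times(0,\infty)$. On $(0,\infty)^2$, the first one is locally Lipschitz with values in $H$.
\end{theo}
\begin{proof}
Let $(\epsilon,v)$ and $(\epsilon',v')$ lie in a compact subset of $(0,\infty)^2$. Let $f,f'$ be the corresponding solutions and $\mathfrak a,\mathfrak a'$ the bilinear forms of the two functionals. Comparison with a fixed element of $C_V$ bounds $\|\nabla f'\|$. By optimality, $\mathfrak a(f,f'-f)\ge0\ge\mathfrak a'(f',f'-f)$. Using Lemma~\ref{lemH}, we get
\begin{align*}
\epsilon\|\nabla(f'-f)\|^2\le\mathfrak a(f'-f,f'-f)&\le(\mathfrak a-\mathfrak a')(f',f'-f)\\
&\le C\big(|\epsilon-\epsilon'|+|v-v'|\big)\|\nabla(f'-f)\|.
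\end{align*}
This proves the assertions on $(0,\infty)^2$.

Let now $(\epsilon_n,v_n)\to(0,v)$ with $\epsilon_n\ge0$ and $v>0$. For each $f\in C_V$,
$$m_{\epsilon_n}(v_n)\le R_{v_n}(f)+\epsilon_n\|\nabla f\|^2\to R_v(f).$$
By Lemma~\ref{lemJ}, $\limsup m_{\epsilon_n}(v_n)\le m_0(v)$. Consider a subsequence along which $f^{\epsilon_n,v_n}$ converges to some $\sigma\in\MV$. For each $\lambda$, the kernel $e^{-\lambda^2v_nz-i\lambda v_nx}$ converges uniformly on $\Ob$. Fatou's lemma then gives $R_v(\sigma)\le\liminf m_{\epsilon_n}(v_n)$ along the subsequence. By Theorem~\ref{thm0}, $\sigma=\sigma^v$, and the values converge to $m_0(v)$. Since $\MV$ is compact, the whole sequences converge.
\end{proof}

\subsection{Regularity without truncation}

We recall two classical facts, for $2\le p<\infty$. First, if $S$ is a rectangle and $u\in H_0^1(S)$ has $\Delta u\in L^p(S)$, then $u\in W^{2,p}(S)$ and
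\begin{equation}\label{CZ}
\|u\|_{W^{2,p}(S)}\le C\|\Delta u\|_{L^p(S)}.
\end{equation}
This follows from odd reflections and the interior $L^p$ theory~\cite[Chapter 9]{GT}. Second, let $F\in L^2(S)$, and let $0\le u\in H_0^1(S)$ satisfy $\int\nabla u\cdot\nabla(\psi-u)\ge\int F(\psi-u)$ for all $0\le\psi\in H_0^1(S)$. Then $F\le-\Delta u\le F^+$. This is the Lewy--Stampacchia inequality~\cite[Chapter 5]{Rodrigues}, which is also the basis of the proof in~\cite{DPR}. There, the truncation makes the potential bounded. We replace this by a bootstrap on the trace of $f$ at the waterline.

\begin{theo}\label{thmreg}
For $\epsilon>0$ and $v>0$, the function $f=f^{\epsilon,v}$ belongs to $W^{2,p}(\Omega)$ for every $p<\infty$, hence to $C^{1,\gamma}(\Ob)$ for every $\gamma<1$. With $c_\epsilon=m_\epsilon/V$, it satisfies
\begin{gather}
\epsilon\int_\Omega\nabla f\cdot\nabla\psi+\int_\Omega(W_f-c_\epsilon)\psi\ge0\qquad\text{for all }\psi\in H^+,\label{EL}\\
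\epsilon\Delta f=W_f-c_\epsilon\qquad\text{in }\Omega\cap\{f>0\},\label{PDE}
\end{gather}
and it is smooth in the latter set.
\end{theo}
\begin{proof}
In~\eqref{W}, the range $1<\lambda<2$ contributes a bounded continuous function on $\overline\Pi$. Let $W^\sharp$ be the contribution of $\lambda>2$ to $W_f$. By Plancherel's theorem and Lemma~\ref{lemH},
$$\int_\Pi|W^\sharp|^2\le C\int_2^\infty\lambda^{-2}w^2|\hat f|^2d\lambda<\infty.$$
Translations are continuous in $L^2$, so we may let $t\to0$ in~\eqref{fub}. This gives $B(f,\psi)=\int_\Omega W_f\psi$ for all $\psi\in H$. Arguing as for~\eqref{EL0}, we obtain~\eqref{EL}, with equality for $\psi=f$.

It follows that the even extension of $f$ in $z$ solves the obstacle problem above in $S=(-a,a)\times(-T,T)$, with $F$ the even extension of $(c_\epsilon-W_f)/\epsilon$. Therefore
\begin{equation}\label{impl}
W^\sharp\in L^p(\Omega)\ \Longrightarrow\ f\in W^{2,p}(\Omega)\qquad(2\le p<\infty).
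\end{equation}
In particular, $f\in H^2(\Omega)\subset C(\Ob)$.

We use the notation of Lemma~\ref{lemH}, with $\xi=\lambda v$. An integration by parts in $z$ yields
$$\hat f(\lambda)=\frac{v}{i\xi^3}\Big(\widetilde{\partial_xf}(\xi,0)+\int_0^T\widetilde{\partial_z\partial_xf}(\xi,z)\,e^{-\xi^2z/v}dz\Big).$$
By the Cauchy--Schwarz inequality, the last integral is bounded by $\xi^{-1}k(\xi)$ with $k\in L^2(\Rr)$. The trace $\partial_xf(\cdot,0)$ lies in $H^{1/2}(-a,a)$, so its extension by zero lies in $H^s(\Rr)$ for all $s<1/2$~\cite[Chapter 1, Section 11]{LM}. Hence
$$\int_2^\infty\lambda^{2s}|w\hat f|^2d\lambda<\infty\qquad\text{for all }s<1/2.$$
By H\"older's inequality, $w\hat f\in L^r(2,\infty)$ for all $r\in(1,2]$. The Hausdorff--Young inequality then bounds $W^\sharp(\cdot,z)$ in $L^p(\Rr)$ for each $p\in[2,\infty)$, uniformly in $z>0$. We conclude by~\eqref{impl} and the Sobolev embedding. Finally, \eqref{PDE} follows by choosing $\psi=f\pm t\varphi$ in~\eqref{EL}, with $\varphi\in C^\infty_c(\Omega\cap\{f>0\})$ and $t$ small. Its right-hand side is smooth, and so is $f$ in this set.
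\end{proof}

\section{The boundary layer as $\epsilon$ tends to $0$}\label{sec4}

In this section $v$ is fixed. We write $\sigma=\sigma^v$, $f_\epsilon=f^{\epsilon,v}$ and
$$\ell=\epsilon^{1/5}.$$
The quantities $W$, $c$, $\alpha$, $\beta$ and $M=M_1$ are those of Theorem~\ref{thm0}. Let $Q=(0,\infty)^2$, and let $\mathcal A$ be the convex set of nonnegative $u\in H_0^1(Q)$ with bounded support and $\int_Qu=M$. The bulbs are governed by
$$E(u)=\int_Q\Big(|\nabla u|^2+2(\alpha X+\beta Z)\,u\Big)\,dX\,dZ,\qquad E^\star=\inf_{\mathcal A}E .$$
We also fix $\chi\in C_c^\infty((0,1)^2)$ with $\chi\ge0$ and $\int\chi=1$.

\subsection{An upper bound for the resistance}

For $f\in C_V$, we have $R(f)-m_0=R(f-\sigma)+2(B(\sigma,f)-cV)$. The function $W$ is bounded below on $[-a,a]\times(0,T+1]$. By~\eqref{fub} and Fatou's lemma, $B(\sigma,f)\ge\int_\Omega Wf$. Thus
\begin{equation}\label{split}
R(f)-m_0\ge R(f-\sigma)+2\int_\Omega(W-c)f,
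\end{equation}
with equality if the support of $f$ lies in $\Pi$. Both terms on the right are nonnegative.

\begin{prop}\label{propup}
We have $\limsup_{\epsilon\to0}(m_\epsilon-m_0)/\ell\le2E^\star$.
\end{prop}
\begin{proof}
By~\eqref{split} and Lemma~\ref{lemJ}, there is $C_0$, independent of all the choices made below, such that
\begin{equation}\label{C0}
R(J_s\sigma-\sigma)+2\int_\Omega(W-c)J_s\sigma\le C_0s .
\end{equation}
Fix $u\in\mathcal A$, $\eta>0$ and $\delta\in(0,T)$. Let $\tau$ be the restriction of $\sigma$ to $\{z<\delta\}$, and set $s=\eta\ell$, $r=\epsilon^{1/9}$. Note that $r^2=o(\ell)$ and $\ell=o(r)$. The measure $\sigma-\tau$ is a finite sum of point masses. We replace
\begin{align*}
M\delta_{P_\pm}&\quad\text{by}\quad\ell^{-2}u\Big(\frac{a\mp x}{\ell},\frac{T-z}{\ell}\Big),\\
M_j\delta_{(\pm a,z_j)}&\quad\text{by}\quad M_jr^{-3}\chi\Big(\frac{a\mp x}{r^2},\frac{z-z_j}{r}\Big)\qquad(\delta\le z_j<T),
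\end{align*}
and we call $b$ the sum of these functions. For small $\epsilon$, their supports and the support of $J_s\tau$ are pairwise disjoint subsets of $\Ob\cap\Pi$, and $f=b+J_s\tau$ belongs to $C_V$.

On the supports of the two corner functions, $W-c=\alpha(a-|x|)+\beta(T-z)+O(\ell^2)$. If $z_j<T$, then $\partial_zW(\pm a,z_j)=0$ by~\eqref{frost}, so $W-c=O(r^2)$ on the supports of the other functions. Their viscous resistance is $O(\epsilon r^{-7})=O(r^2)$. Hence
\begin{equation}\label{b1}
\epsilon\|\nabla b\|^2+2\int_\Omega(W-c)b=2\ell E(u)+o(\ell).
\end{equation}

Both $b$ and $J_s(\sigma-\tau)$ are obtained from $\sigma-\tau$ by moving mass over a distance $O(r)$ within $\{z\ge\delta/2\}$. In this region, the gradient of $e^{-\lambda^2vz-i\lambda vx}$ is at most $C\lambda^2e^{-\lambda^2v\delta/2}$ for $\lambda\ge1$. Therefore $R(b-J_s(\sigma-\tau))=O(r^2)$. We have
$$f-\sigma=(J_s\sigma-\sigma)+\big(b-J_s(\sigma-\tau)\big),\qquad0\le J_s\tau\le J_s\sigma,$$
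so that~\eqref{C0} gives
\begin{equation}\label{b2}
R(f-\sigma)+2\int_\Omega(W-c)J_s\tau\le2C_0\eta\ell+o(\ell).
\end{equation}

The remaining term $\epsilon\|\nabla J_s\tau\|^2$ is estimated by~\eqref{Jgrad}; recall that $\sigma$ has no atom on the waterline. Adding~\eqref{b1} and~\eqref{b2}, and using the equality case of~\eqref{split}, we find
$$\limsup_{\epsilon\to0}\frac{m_\epsilon-m_0}{\ell}\le2E(u)+2C_0\eta+2\eta^{-4}\|\nabla\phi\|^2\sum_{z_j<\delta}M_j^2 .$$
We let $\delta\to0$, then $\eta\to0$, and we take the infimum over $u$.
\end{proof}

\subsection{Size and shape of the bulbs}

We use the following form of Caffarelli's nondegeneracy argument for the obstacle problem (see~\cite{PSU}).

\begin{lem}\label{lemnd}
Let $u\ge0$ be continuous on a disc $B(p,r)$, with $u(p)>0$. Assume that $u$ is $C^2$ and satisfies $\Delta u\ge k>0$ in $\{u>0\}$. Then $\int_{B(p,r)}u\ge\pi kr^4/64$.
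\end{lem}
\begin{proof}
The function $u-k|\cdot-p|^2/4$ is subharmonic in $\{u>0\}\cap B(p,r/2)$ and positive at $p$. So it is positive at a boundary point $p'$ of this set. Necessarily $|p'-p|=r/2$ and $u(p')\ge kr^2/16$. The function $u$ is subharmonic in the whole disc, because it satisfies the local mean value inequality at every point. The mean value inequality on $B(p',r/2)$ gives the result.
\end{proof}

\begin{theo}\label{thmbl}
Let $v>0$. The functional $E$ has a unique minimizer $u^\star$ in $\mathcal A$, and $E^\star>0$. As $\epsilon\to0$, the following holds.
\begin{enumerate}
\item[(i)] The minimal resistance and its viscous part satisfy
$$m_\epsilon=m_0+2E^\star\epsilon^{1/5}+o(\epsilon^{1/5}),\qquad\epsilon\|\nabla f_\epsilon\|^2=\tfrac25E^\star\epsilon^{1/5}+o(\epsilon^{1/5}).$$
Moreover, $R(f_\epsilon-\sigma)=o(\epsilon^{1/5})$.
\item[(ii)] There are $A,r_0>0$ such that, for small $\epsilon$, $f_\epsilon(p)=0$ whenever $A\epsilon^{1/5}\le|p-P_\pm|\le r_0$. The functions
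$$u_\epsilon(X,Z)=\epsilon^{2/5}f_\epsilon\big(a-\epsilon^{1/5}X,\,T-\epsilon^{1/5}Z\big),\qquad(X,Z)\in\overline Q,\quad X^2+Z^2\le A^2,$$
extended by zero to $\overline Q$, converge to $u^\star$ in $C^1(\overline Q)$.
\item[(iii)] On any compact subset of $(-a,a)\times(0,T]$, $f_\epsilon$ vanishes identically for small $\epsilon$.
\end{enumerate}
\end{theo}

\begin{proof}
We extend $f_\epsilon$ by zero to a continuous function on $\Pi$, and we set $W_\epsilon=W_{f_\epsilon}$. By Theorem~\ref{thmcont}, $c_\epsilon\to c$ and $W_\epsilon\to W$ in $C^1_{loc}(\Pi)$.

\emph{Step 1: proof of} (iii). Given the compact set, \eqref{frost} provides $\kappa,r>0$ such that its $r$-neighbourhood is relatively compact in $\Pi$ and $W_\epsilon-c_\epsilon\ge\kappa$ there for small $\epsilon$. If $f_\epsilon$ is positive at a point of the compact set, then~\eqref{PDE} and Lemma~\ref{lemnd} give $V\ge\pi\kappa r^4/(64\epsilon)$. This is false for small $\epsilon$.

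\emph{Step 2: separation of the bulbs.} By~\eqref{slopes}, we can choose $r_0<\min(a,T)/2$ and $\kappa>0$ such that $\partial_xW<-\kappa$ and $\partial_zW<-\kappa$ on the closed disc of centre $P_+$ and radius $2r_0$. The same holds for $W_\epsilon$ if $\epsilon$ is small. Thus
\begin{equation}\label{cone}
\kappa|p-P_+|\le W_\epsilon(p)-W_\epsilon(P_+)\le C|p-P_+|\qquad\text{for }p\in\Ob\cap B(P_+,2r_0),
\end{equation}
and likewise for $W$. In particular, $P_+$ is the only point of $\operatorname{supp}\sigma$ in $B(P_+,2r_0)$, and
\begin{equation}\label{mass}
\int_{B(P_+,r_0)}f_\epsilon\to M.
\end{equation}

Since $R(f_\epsilon)\ge m_0$, Proposition~\ref{propup} gives $\|\nabla f_\epsilon\|\le C\ell^{-2}$. In~\eqref{EL} we take $\psi(p)=\ell^{-2}\chi((P_+-p)/\ell)$, for which $\int\psi=1$ and $\|\nabla\psi\|\le C\ell^{-2}$. With~\eqref{cone}, this yields
\begin{equation}\label{mult}
c_\epsilon\le W_\epsilon(P_+)+C_1\ell .
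\end{equation}
Choose $A$ so that $k:=\kappa(A-1)-C_1>64V/\pi$. Suppose that $f_\epsilon(p)>0$ with $A\ell\le|p-P_+|\le r_0$. By~\eqref{PDE}, \eqref{cone} and~\eqref{mult}, we have $\Delta f_\epsilon\ge k\ell^{-4}$ in $B(p,\ell)\cap\{f_\epsilon>0\}$. Lemma~\ref{lemnd} gives $V\ge\pi k/64$, a contradiction. By symmetry, the first claim of (ii) is proved.

\emph{Step 3: compactness.} Let $S=(0,A+1)^2$. By Step~2 and Theorem~\ref{thmreg}, $u_\epsilon\in H_0^1(S)\cap W^{2,p}(S)$ for all finite $p$, and
$$\Delta u_\epsilon(y)=\ell^{-1}\big(W_\epsilon(P_+-\ell y)-c_\epsilon\big)\quad\text{in }\{u_\epsilon>0\},\qquad\Delta u_\epsilon=0\quad\text{a.e. in }\{u_\epsilon=0\}.$$
By~\eqref{mass}, $\int u_\epsilon\to M>0$, so $u_\epsilon$ has a positive interior maximum. At that point $\Delta u_\epsilon\le0$, and~\eqref{cone} implies $c_\epsilon\ge W_\epsilon(P_+)$. Together with~\eqref{cone} and~\eqref{mult}, this shows that $\Delta u_\epsilon$ is bounded in $L^\infty(S)$. By~\eqref{CZ}, every sequence $\epsilon\to0$ has a subsequence along which $u_\epsilon$ converges in $C^1(\overline Q)$. Every such limit belongs to $\mathcal A$.

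\emph{Step 4: identification of the limit.} Let $\Omega'=\Omega\setminus(B(P_-,r_0)\cup B(P_+,r_0))$ and
\begin{equation}\label{rest}
\mathcal R_\epsilon=R(f_\epsilon-\sigma)+\int_{\Omega'}\Big(\epsilon|\nabla f_\epsilon|^2+2(W-c)f_\epsilon\Big)\ge0 .
\end{equation}
From~\eqref{split}, the symmetry, and the Taylor expansion of $W$ at $P_+$, we get
$$m_\epsilon-m_0\ge2\ell E(u_\epsilon)+\mathcal R_\epsilon-C\ell^2 .$$
By Proposition~\ref{propup}, every limit $u$ of Step~3 satisfies $E(u)\le E^\star$. So $E$ has a minimizer $u^\star$ in $\mathcal A$, and $E^\star>0$. It is unique by strict convexity, hence the whole family $u_\epsilon$ converges to it. The same inequality now gives $(m_\epsilon-m_0)/\ell\to2E^\star$ and $\mathcal R_\epsilon=o(\ell)$.

It follows that $\epsilon\|\nabla f_\epsilon\|^2=2\ell D+o(\ell)$, where $D=\int_Q|\nabla u^\star|^2$. The functions $t^{-2}u^\star(\cdot/t)$ belong to $\mathcal A$ and have energy $t^{-4}D+t(E^\star-D)$. This is minimal at $t=1$, so $D=E^\star/5$.
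\end{proof}

\section{Influence of the Froude number}\label{sec5}

Let $Fr=U/\sqrt{gL}=(vL)^{-1/2}$. The simplest measure of the form~\eqref{form} is $\sigma_*=\frac V2(\delta_{P_-}+\delta_{P_+})$. We examine when it is the optimum.

\begin{prop}\label{propFr}
The waterline density $h$ vanishes identically if and only if $\sigma^v=\sigma_*$. Furthermore:
\begin{enumerate}
\item[(a)] if $Fr^{-4}+3(L/T)Fr^{-2}\le4$, then $\sigma^v=\sigma_*$;
\item[(b)] for given $L$ and $T$, $h\not\equiv0$ when $Fr$ is small enough;
\item[(c)] $h\not\equiv0$ when $Fr=1$ and $L=10\,T$.
\end{enumerate}
\end{prop}
\begin{proof}
If $h\equiv0$, then for real $\lambda$,
$$|\widehat{\sigma^v}(\lambda)|=2|\cos(\lambda va)|\sum_jM_je^{-\lambda^2vz_j}\ge V|\cos(\lambda va)|e^{-\lambda^2vT}=|\widehat{\sigma_*}(\lambda)|,$$
and $\sigma^v=\sigma_*$ by uniqueness. The converse is obvious. The potential of $\sigma_*$ is
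$$W_*(x,z)=V\int_1^\infty\cos(\lambda va)\cos(\lambda vx)\,e^{-\lambda^2v(z+T)}w\,d\lambda,$$
which is smooth up to $z=0$.

(a) Fix $(x,z)\in\Ob$ and let $\kappa=v(z+T)$. We have $\cos(\lambda va)\cos(\lambda vx)>1-\lambda^2v^2a^2$. So $\partial_zW_*(x,z)<0$ as soon as $v^2a^2\langle\lambda^2\rangle\le1$, where the brackets denote the mean for the weight $\lambda^2we^{-\kappa\lambda^2}d\lambda$. In the variable $y=\lambda^2-1$, this weight is proportional to $(1+1/y)^{5/2}y^2e^{-\kappa y}dy$. The first factor is decreasing, so by Chebyshev's integral inequality $\langle y\rangle$ is at most the mean of $y$ for $y^2e^{-\kappa y}dy$, which is $3/\kappa$. It is therefore enough that $v^2a^2(1+3/(vT))\le1$, and this is the assumption.

Thus $\partial_x^2W_*=v\partial_zW_*<0$ on $\Ob$. As $W_*$ is even in $x$, it attains its minimum over $\Ob$ exactly at $P_\pm$. For $\nu\in\MV$ of finite resistance, we deduce $R(\nu)-R(\sigma_*)\ge2\int W_*\,d(\nu-\sigma_*)\ge0$.

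(b) Let $\nu$ be the uniform measure of mass $V$ on $[-a,a]\times\{T\}$. For $\lambda\ge1$, $|\hat\nu(\lambda)|\le V(va)^{-1}e^{-\lambda^2vT}$. In the variable $y=v(\lambda-1)$, let $\pi_v(y)dy$ be the probability measure proportional to $we^{-2\lambda^2vT}d\lambda$. Then
$$\frac{R(\sigma_*)}{R(\nu)}\ge(va)^2\int_0^\infty\cos^2(va+ay)\,\pi_v(y)\,dy .$$
As $v\to\infty$, by dominated convergence, $\pi_v$ tends in $L^1$ to the probability density $\pi_\infty$ proportional to $y^{-1/2}e^{-4Ty}$. The function $\vartheta\mapsto\int\cos^2(\vartheta+ay)\pi_\infty(y)dy$ is continuous, periodic and positive. Hence the ratio tends to infinity, and $\sigma_*$ is not optimal for large $v$.

(c) Here $va=1/2$ and $vT=1/10$. By~\eqref{frost} and continuity, it suffices to show that $W_*(0,0)<0$. This number is a positive multiple of
$$I=\int_1^\infty\frac{\lambda^4}{\sqrt{\lambda^2-1}}\cos(\lambda/2)\,e^{-\lambda^2/10}d\lambda .$$
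Expanding the cosine, we find
$$I_0:=\int_0^\infty\lambda^3\cos(\lambda/2)\,e^{-\lambda^2/10}d\lambda=50\sum_{n\ge0}(-1)^n\frac{(n+1)!}{(2n)!}\Big(\frac52\Big)^n .$$
The terms decrease in modulus from $n=1$ on. The series is thus less than $1-\frac52+\frac{25}{16}-\frac{25}{48}+\frac{625}{5376}<-\frac13$, and $I_0<-16$. For $\lambda>1$ we have $0\le\lambda^4/\sqrt{\lambda^2-1}-\lambda^3\le\lambda^2/\sqrt{\lambda^2-1}$. With $y=\sqrt{\lambda^2-1}$, this gives
$$|I-I_0|\le\frac14+\int_0^\infty(1+y)e^{-y^2/10}dy=\frac14+\frac{\sqrt{10\pi}}2+5<9 .$$
Hence $I<0$.
\end{proof}

In~\cite[Section 5.1.1]{DPR}, the boundary layer is measured by the distance from one end of the ship to the centre of mass of the corresponding half of the hull. By symmetry, this distance is
$$d_\epsilon=\frac1V\int_\Omega(a-|x|)\,f^{\epsilon,v}\,dx\,dz .$$

\begin{coro}
As $\epsilon\to0$, $d_\epsilon$ tends to $V^{-1}\int_{-a}^a(a-|x|)h(x)\,dx$. This limit is positive in cases {\rm(b)} and {\rm(c)} of Proposition~\ref{propFr}. In case {\rm(a)},
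$$d_\epsilon\sim\Big(\frac2V\int_QX\,u^\star\,dX\,dZ\Big)\,\epsilon^{1/5}.$$
\end{coro}
\begin{proof}
The first two claims follow from Theorem~\ref{thmcont}, \eqref{form} and Proposition~\ref{propFr}. In case (a), we have seen that $W-c$ has a positive lower bound on $\Omega'$. Since the quantity~\eqref{rest} is $o(\ell)$, we get $\int_{\Omega'}f_\epsilon=o(\ell)$. The contribution of the two bulbs is given by Theorem~\ref{thmbl}(ii).
\end{proof}

Case (c) corresponds to the parameters for which $d_\epsilon$ was fitted by $\epsilon^{0.15}$ in~\cite{DPR}. For the continuous problem with the full Michell integral, such a law can therefore hold only in an intermediate range of $\epsilon$.

\section{Conclusion and perspectives}

The viscous term is not needed for uniqueness or for stability of the optimal hull. The sign constraint confines every minimizer to the parabolic boundary of the rectangle, and a measure on that boundary is determined by its waves. When the viscous term is small, it spreads the two point masses at the ends of the keel into bulbs of size $\epsilon^{1/5}$ and of breadth $\epsilon^{-2/5}$. Such bulbs are not thin, so these results describe the mathematical model, and they show how its optimum leaves the range of validity of Michell's theory. We have not decided whether the sum in~\eqref{form} can be infinite. The thickness of the layer along the waterline, when $h\not\equiv0$, also remains to be determined.

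\end{document}
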